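# What marginal tables reveal about the sensitivity of the least specific of several diagnostic tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mattner and Mattner derived the sharp upper bound on the sensitivity of a diagnostic test from its 2×2 table with one comparator that is at least as specific, without a gold standard. We determine how far $d$ such comparators can lower this bound. If the best pairwise bound is $s\in(0,1)$, then the least possible value of the joint bound is exactly $s/(1+(d-1)\max\{s,1-s\})$. Pooling the 2×2 tables never leads below $\min\{s,1/2\}$. Pooling all tables that involve the test and $k$ comparators loses a worst-case factor of exactly $d-k+1$.

Our main result concerns laws for which the probability that all tests are positive, plus the largest excess positive rate of a comparator, is at least $w\le1/4$. For $k\le d/4$, the worst-case additive loss from using only these tables then has the exact order $\min\{1,\,d\log(1/w)/k^2\}$. We deduce corresponding limits for confidence bounds.

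## 1. Main results and applications

### 1.1. Introduction and outline

Suppose that true disease states cannot be observed, but that one test is known to be no more specific than another. Mattner and Mattner [7] showed that their joint results then bound the sensitivity of the first test from above, and they found the best such bound. Their application had three comparators, namely three culture tests for toxigenic *Clostridium difficile*. These were used either one at a time or merged into a single test, so every calculation rested on one 2×2 table.

This raises two questions. How much can be lost by reducing several comparators to 2×2 tables? And how large must the tables be to recover the loss?

Theorems 1.1 and 1.2 answer the first question with exact constants. Theorem 1.3, the main result, answers the second up to absolute constants. Under a nondegeneracy condition, the critical number of comparators per table has order $\sqrt d$. Theorem 1.4 translates these facts about population laws into facts about confidence bounds. Section 2 states the lemmas, Section 3 proves them, and Section 4 proves the theorems.

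The closest earlier work is [7]. Bounds for one imperfect reference test under other assumptions are given in [3, 8, 11]. We know of no earlier comparison of marginal and joint bounds in the present model.

The scale $\sqrt d$ is familiar from approximate inclusion–exclusion, due to Linial and Nisan [6]. Intersections of at most $k$ among $d$ events determine the probability of the union with an error exponentially small in $k^2/d$, see also [4, 12]. Our problem reduces to that one if a positive result of the least specific test forces all comparators to be positive. In general it involves sums with arbitrary weights, and the worst-case error decays only polynomially. Our upper estimate uses the device behind Sherstov's extension theorem [10]. Our lower estimate uses the standard duality between polynomial approximation and laws with equal marginals, see [2], at the scale that Paturi [9] found for symmetric threshold functions.

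### 1.2. Notation and conventions

We write $[d]=\{1,\dots,d\}$, $\wedge$ for minimum, $\vee$ for maximum, and $x^\pm=(\pm x)\vee0$. We put $0/0:=1$. For $\lambda\in\mathbb R^d$ and $D\subseteq[d]$, let $\lambda(D)=\sum_{j\in D}\lambda_j$. The uniform law on the $t$-element subsets of $[d]$ is $\upsilon_t$. A *polynomial in $D$* is a polynomial in the indicators $1\{j\in D\}$. Finally, $\Delta f(t)=f(t+1)-f(t)$.

### 1.3. The latent class model with several comparators

Tests $0,1,\dots,d$ give results $x_0,\dots,x_d\in\{0,1\}$. A parameter consists of a prevalence in $[0,1]$ and two arbitrary laws on $\{0,1\}^{d+1}$, one for truly negative items and one for truly positive items. The only restriction is that each of the *comparators* $1,\dots,d$ has specificity at least that of Test 0. The observable law $q$ is the mixture of the two laws.

Let $S(q)$ be the largest sensitivity of Test 0 among the parameters that yield $q$. The maximum exists by Lemma 2.1. For $d=1$, [7, Lemma 2.14] can be written, with $q_{1+}=q_{10}+q_{11}$, as

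$$
S(q)=\begin{cases}
1 & \text{if } q_{01}\le q_{10},\\
q_{11}/(q_{11}+q_{01}-q_{10}) & \text{if } q_{10}<q_{01}\le q_{1+},\\
q_{1+}/(q_{1+}+q_{01}) & \text{if } q_{1+}<q_{01}.
\end{cases}\tag{1}
$$

For $J\subseteq[d]$, let $q^J$ be the law of $(x_0,(x_j)_{j\in J})$. The laws $q^J$ with $|J|=k$ are the *tables of order $k$*. Write $q'\sim_k q$ if $q'$ and $q$ have the same tables of order $k$, and put

$$
S_{\rm pair}(q)=\min_{j\in[d]}S(q^{\{j\}}),\qquad S_k(q)=\max_{q'\sim_k q}S(q').
$$

Thus $S_{\rm pair}$ is the best bound obtainable from (1) with a single comparator, and $S_k$ is the sharp bound given all tables of order $k$. Discarding comparators cannot decrease $S$, so

$$
S_{\rm pair}\ \ge\ S_1\ \ge\ S_2\ \ge\ \dots\ \ge\ S_d\ =\ S .
$$

We also put

$$
\delta_j=q(x_j=1)-q(x_0=1),\qquad v(q)=q(x_0=\dots=x_d=1)+\max_j\delta_j^+ .
$$

In the middle case of (1), $v(q)$ is the denominator. Lemma 2.1 shows that $v(q)>0$ whenever $S(q)<1$.

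### 1.4. Main results

**Theorem 1.1.** *Let $d\ge1$.*

**A.** *If $S_{\rm pair}(q)=s$, then*

$$
S(q)\ \ge\ \frac{s}{1+(d-1)\,\big(s\vee(1-s)\big)} .
$$

*For every $s\in(0,1)$, equality holds for some $q$.*

**B.** *If $S_{\rm pair}(q)=s$, then $S_1(q)\ge s\wedge\frac12$. For $d\ge2$ and $s\in(\frac12,1)$, the infimum of $S_1(q)$ over these $q$ is $\frac12$.*

So the pairwise bound exhausts the information in the 2×2 tables whenever it is at most $1/2$. Above $1/2$ it need not do so. Two tables may each permit a sensitivity of $0.99$ and together exclude $0.51$.

**Theorem 1.2.** *Let $1\le k<d$. Then $S_k(q)\le(d-k+1)\,S(q)$ for every $q$. There are laws $q$ with $S(q)<1/(d-k+1)$ and with $S_k(q)$ arbitrarily close to $1$.*

The extremal laws constructed for Theorem 1.2 have $v(q)$ close to zero. To exclude this, define the worst-case loss

$$
L(d,k,w)=\sup\{S_k(q)-S(q)\ :\ v(q)\ge w\}.
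$$

**Theorem 1.3.** *There are absolute constants $c,C>0$ such that the following hold for all $d$ and all $w\in(0,\frac14]$.*

**A.** *If $1\le k\le d$, then*

$$
L(d,k,w)\ \le\ C\left(1\wedge\frac{d\log(1/w)}{k^2}\right).
$$

**B.** *If $1\le k\le d/4$, then*

$$
L(d,k,w)\ \ge\ c\left(1\wedge\frac{d\log(1/w)}{k^2}\right).
$$

*Part B holds even for laws under which the comparators are exchangeable and all tests are simultaneously positive with probability at least $w$.*

For a worst-case loss of at most $\varepsilon<c$, tables of order proportional to $\sqrt{d\log(1/w)/\varepsilon}$ are therefore sufficient and, within the range $k\le d/4$, necessary. We do not claim that Part A is sharp for $k>d/4$. The constants from our proof are poor, so for small $d$ the informative statements are Theorems 1.1 and 1.2.

**Theorem 1.4.** *Fix $1\le k\le d$ and $\beta\in(0,1)$. Below, a confidence bound is an upper $\beta$-confidence bound for the sensitivity of Test 0, valid in the whole model. Let $T_n$ be the collection of observed count tables of order $k$ from an i.i.d. sample of size $n$.*

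**A.** *There are confidence bounds $\overline S_n(T_n)$ converging in probability to $S_k(q)$ under every $q$.*

**B.** *If $q$ has full support and $t<S_k(q)$, then every sequence of confidence bounds $\overline S_n(T_n)$ satisfies $\liminf_n P_q(\overline S_n>t)>0$.*

**C.** *Suppose instead that each sampled item receives only Test 0 and a preassigned set of at most $k$ comparators. Then every confidence bound satisfies $P_q(\overline S\ge S_k(q))\ge\beta$, for every $q$ and every sample size.*

Lemma 2.1 D shows that the gaps $S_k-S$ in our examples survive, up to an arbitrarily small error, when a small multiple of a law with full support is mixed in. So Theorem 1.4 B applies to them.

### 1.5. Example: three comparators

Let $d=3$, and assign probabilities in units of $1/256$ as follows:

- weight 20 to each of the three outcomes where Test 0 and exactly one comparator are positive;
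- weight 41 to each of the three outcomes where one comparator alone is positive;
- weight 73 to the outcome where all tests are negative.

Every 2×2 table has $(q_{11},q_{10},q_{01})=(20,40,41)/256$. This is an extremal law for Theorem 1.1 A, with

$$
S_{\rm pair}=20/21\approx0.95,\qquad S=20/61\approx0.33 .
$$

At the empirical law of the data in [7], by contrast, little is lost. Medium II has counts $(22,4,20)$, so $S\le22/38$. The merged test, positive if any culture is, has counts $(22,4,21)$. A latent model for that table extends to all four tests by splitting its cells proportionally, and each culture is at least as specific as the merged test. Hence $S\ge22/39$.

### 1.6. Example: conditionally independent comparators

Large gains also occur for ordinary laws. Take prevalence $0.15$ and conditionally independent tests, all with specificity $0.98$. Let Test 0 have sensitivity $0.5$ and each comparator sensitivity $0.6$. Then $v(q)\ge0.015$ and $S_{\rm pair}\approx0.75$ for all $d$. Also $S_1=S_{\rm pair}$, because $d$ copies of one comparator would give the same 2×2 tables.

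Now apply Lemma 2.1 B with $\lambda_j=1/d$ and $s\in(0.5,0.6)$. With $\bar x$ the mean of $x_1,\dots,x_d$, the law of large numbers gives

$$
\Gamma_q(s,1-s,\lambda)=E(s\wedge\bar x)-Ex_0\ \longrightarrow\ 0.15\,(s-0.5)>0\qquad(d\to\infty).
$$

So $S(q)$ tends to the true sensitivity $0.5$, although the bound $S$ does not assume independence.

## 2. Auxiliary results

From now on we encode an outcome as $(x_0,D)$, where $D=\{j:x_j\ne x_0\}$ is the set of dissenting comparators. Thus $(1,\emptyset)$ means that all tests are positive. We use two immediate facts.

- If $q'\sim_kq$ and $P$ is a polynomial in $D$ of degree at most $k$, then $\sum_Dq'(i,D)P(D)=\sum_Dq(i,D)P(D)$ for $i=0,1$.
- Call $\psi:\{0,\dots,d\}\to\mathbb R$ *$k$-annihilating* if $\sum_t\psi(t)p(t)=0$ for all polynomials $p$ of degree at most $k$. Adding $\sum_t\psi(t)\upsilon_t$ to $q(1,\cdot)$ then preserves the tables of order $k$, since $\upsilon_t(\{D:D\supseteq J\})$ is a polynomial in $t$ of degree $|J|$.

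We sometimes specify $q$ only up to normalization.

### 2.1. The joint bound

Let $R(q)$ be the set of measures $\rho$ with $0\le\rho\le q$ and

$$
\sum_{D\ni j}(q-\rho)(0,D)\ \le\ \sum_{D\ni j}(q-\rho)(1,D)\qquad(j\in[d]).\tag{2}
$$

Here $\rho$ represents the truly positive part of $q$. Let $\rho_i=\sum_D\rho(i,D)$. For $a,b\ge0$ and $\lambda\in[0,\infty)^d$, put

$$
\Gamma_q(a,b,\lambda)=\sum_Dq(0,D)\big(a\wedge\lambda(D)\big)-\sum_Dq(1,D)\big(b\vee\lambda(D)\big),
$$

and let $\Gamma_q(a,b)$ be the supremum over $\lambda$. The first lemma is a routine application of linear programming duality.

**Lemma 2.1.**

**A.** *$S(q)=\max_{\rho\in R(q)}\rho_1/(\rho_0+\rho_1)$. Moreover, $S(q)<1$ iff some $\delta_j>0$.*

**B.** *The supremum $\Gamma_q(a,b)$ is attained in $[0,a]^d$. For $a>0$, we have $S(q)<a/(a+b)$ iff $\Gamma_q(a,b)>0$.*

**C.** *If $S(q)<s\le1$, then $\Gamma_q(s,1-s)\ge(s-S(q))\,v(q)$.*

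**D.** *$S$ is upper semicontinuous, and it is continuous at every $q$ with $S(q)<1$.*

**Lemma 2.2.** *Let $1\le k\le d$ and $s\in[0,1]$. If $S(q^J)\ge s$ whenever $|J|=k$, then*

$$
S(q)\ \ge\ \frac{s}{1+(d-k)\left(s\vee\frac{1-s}{k}\right)} .
$$

**Lemma 2.3.** *Let $k,M\in[d]$ and $w\in(0,\frac14]$. Let $\psi$ be $k$-annihilating, with*

$$
\sum_t\psi^-(t)\Big(1\vee\frac tM\Big)\le\frac14,\qquad \Lambda:=\sum_t\psi(t)\Big(1-\frac tM\Big)^+\ge0 .
$$

*Then there is a law $q$ with exchangeable comparators and $q(1,\emptyset)\ge w$ such that*

$$
S(q)\le\frac12,\qquad S_k(q)\ge\frac12+\frac{\Lambda}{4\big(w+\sum_{t<M}\psi^+(t)\big)} .
$$

### 2.2. Polynomials for truncated weighted sums

**Lemma 2.4.** *Let $0\le b\le Z$, $0<\sigma\le Z$ and $r\in\mathbb N$. There is a polynomial $H$ of degree at most $16rZ/\sigma$ such that, for $z\in[0,Z]$,*

$$
0\le H(z^2)\le1,\qquad\big|H(z^2)-1\{z\le b\}\big|\le\big(\sigma/|z-b|\big)^r .
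$$

**Lemma 2.5.** *There is an absolute constant $C_0$ with the following property. For $\eta,\varepsilon\in(0,\frac12]$, $a\in[0,1]$ and $\lambda\in[0,\infty)^d$, there are polynomials $P,Q$ in $D$ of degree at most $C_0\sqrt{d\log(1/\varepsilon)/\eta}$ such that, for all $D$,*

$$
\begin{aligned}
\big(a\wedge\lambda(D)\big)-\eta\varepsilon&\ \le\ P(D)\ \le\ \big((a+\eta)\wedge\lambda(D)\big)+\eta\varepsilon,\\
\big(a\vee\lambda(D)\big)-\eta\varepsilon&\ \le\ Q(D)\ \le\ \big((a+\eta)\vee\lambda(D)\big)+\eta\varepsilon .
\end{aligned}\tag{3}
$$

### 2.3. Annihilating measures

The next inequality comes from the classical difference equation of the Hahn polynomials [5, Section 9.5]. We include its short proof. Put

$$
\omega_i(t)=\prod_{l=1}^i(t+l)(d-i-t+l).
$$

**Lemma 2.6.** *If $f$ is a polynomial of degree at most $K\le d$, and $G\in[d]$, then*

$$
\sum_{t=0}^{d-G}\omega_G(t)\big(\Delta^Gf(t)\big)^2\ \le\ (K+1)^{2G}\sum_{t=0}^df(t)^2 .
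$$

**Lemma 2.7.** *There is an absolute constant $g_0\in\mathbb N$ with the following property. Let $k,g$ be integers with $1\le k\le d/4$ and $g_0\le g\le d/100$. Put $m=\lceil8k^2/d\rceil$ and*

$$
W(t)=(1+|t-m|)\cdot\begin{cases}8&\text{if }t<m+g,\\ e^{-10g}&\text{if }t\ge m+g.\end{cases}
$$

*Then there is a $k$-annihilating $\psi$ with $\psi(m)=1$ and $\sum_{t\ne m}W(t)|\psi(t)|\le1$.*

To the left of $m+g$, this $\psi$ is nearly a point mass at $m$. The price is a mass of at most $e^{10g}$ further to the right. This trade produces the logarithm in Theorem 1.3 B.

## 3. Proofs for Section 2

**Proof of Lemma 2.1.** A. Given a parameter, let $\rho$ be the prevalence times the law for truly positive items. The specificity assumptions give (2). The sensitivity is $\rho_1/(\rho_0+\rho_1)$ unless $\rho=0$.

Conversely, normalizing $\rho\in R(q)$ and $q-\rho$ gives a parameter. If $\rho=0$, use the point mass at $(1,\emptyset)$ for positive items. If $\rho=q$, use the point mass at $(0,\emptyset)$ for negative items.

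The set $R(q)$ is compact and contains $q$. It contains $0$ iff all $\delta_j\le0$, and then $S(q)=1$. Otherwise the ratio is continuous on $R(q)$ and attains its maximum. That maximum is below $1$, because (2) implies

$$
\rho_0\ \ge\ \delta_j+\sum_{D\ni j}\rho(1,D).\tag{4}
$$

B. Consider minimizing $a\rho_0-b\rho_1$ over $R(q)$. With multipliers $\lambda_j\ge0$ for (2), the Lagrangian is

$$
\sum_D\big[a\rho(0,D)+\lambda(D)(q-\rho)(0,D)\big]-\sum_D\big[b\rho(1,D)+\lambda(D)(q-\rho)(1,D)\big].
$$

Its minimum over $0\le\rho\le q$ is $\Gamma_q(a,b,\lambda)$. By linear programming duality,

$$
\Gamma_q(a,b)=\min_{\rho\in R(q)}(a\rho_0-b\rho_1).\tag{5}
$$

Together with A, this gives the equivalence. Replacing each $\lambda_j$ by $\lambda_j\wedge a$ leaves the first sum in $\Gamma_q(a,b,\lambda)$ unchanged and does not increase the second. So the supremum is attained in $[0,a]^d$.

C. Take a minimizer in (5) for $(a,b)=(s,1-s)$. We may assume $\rho(1,\emptyset)=q(1,\emptyset)$, as this coordinate does not occur in (2). By (4), $\rho_0+\rho_1\ge v(q)$. The minimum is therefore $s(\rho_0+\rho_1)-\rho_1\ge(s-S(q))v(q)$.

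D. By B, $\Gamma_q(s,1-s)$ is continuous in $q$, so $\{S<s\}$ is open. Now let $0<s<S(q)<1$. A maximizer in A is nonzero, so (5) gives $\Gamma_q(s,1-s)<0$. This inequality persists near $q$, and hence $S\ge s$ there. ∎

**Proof of Lemma 2.2.** We may assume $s>0$. Put $b=(1-s)/s$ and $b'=(b+d-k)\vee(db/k)$. The claim is $S(q)\ge1/(1+b')$. If it fails, then $\Gamma_q(1,b',\lambda)>0$ for some $\lambda\in[0,1]^d$.

Let $J$ be a uniformly random $k$-subset of $[d]$. We show that, for every $D$,

$$
E\big[1\wedge\lambda(D\cap J)\big]\ge\frac kd\big(1\wedge\lambda(D)\big),\qquad
E\big[b\vee\lambda(D\cap J)\big]\le\frac kd\big(b'\vee\lambda(D)\big).\tag{6}
$$

The first inequality holds because $t\mapsto1\wedge t$ lies above its chord on $[0,\lambda(D)]$.

If $b\ge k$, the left side of the second inequality is $b\le kb'/d$. If $b<k$, increase the vector $\lambda1_D$ to some $y\in[0,1]^d$ with $y([d])=\lambda(D)\vee(b+d-k)$. Then $y(J)\ge y([d])-(d-k)\ge b$ for every $J$. So the left side is at most $E\,y(J)=\frac kd\,y([d])$. This proves (6).

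By (6), $E\,\Gamma_q(1,b,\lambda1_J)\ge\frac kd\Gamma_q(1,b',\lambda)>0$. Lemma 2.1 B, applied to $q^J$, gives $S(q^J)<s$ for some $J$. This is a contradiction. ∎

**Proof of Lemma 2.3.** Put $\gamma=w+\sum_t\psi^-(t)(1\vee t/M)\le\frac12$. Define

$$
q(1,\cdot)=w\upsilon_0+\sum_t\psi^-(t)\upsilon_t,\qquad q'(1,\cdot)=w\upsilon_0+\sum_t\psi^+(t)\upsilon_t,
$$

$$
q(0,\cdot)=q'(0,\cdot)=\gamma\upsilon_M+\gamma'\upsilon_0 .
$$

Both $q(1,\cdot)$ and $q'(1,\cdot)$ have the same mass, at most $\frac12$. So one $\gamma'\ge0$ makes both total masses $1$, and $q'\sim_kq$.

With $\lambda_j=1/M$ we have $\Gamma_q(1,1,\lambda)=\gamma-\gamma=0$. The mass at $(1,\emptyset)$ then gives $\Gamma_q(1,b,\lambda)\ge(1-b)w>0$ for every $b<1$. Hence $S(q)\le\frac12$.

Put $\tau=w+\sum_{t<M}\psi^+(t)$, so that $\tau\ge\Lambda$. Since $1\vee(t/M)=t/M+(1-t/M)^+$ and $\psi$ annihilates linear functions,

$$
\gamma=w+\sum_t\psi^+(t)\Big(1\vee\frac tM\Big)-\Lambda=\tau-\Lambda+\sum_{t\ge M}\psi^+(t)\frac tM .
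$$

Define $\rho(1,\cdot)=w\upsilon_0+\sum_{t<M}\psi^+(t)\upsilon_t$ and $\rho(0,\cdot)=(\tau-\Lambda)\upsilon_M$. Then $0\le\rho\le q'$, and both sides of (2) for $q'$ equal $\sum_{t\ge M}\psi^+(t)\,t/d$. Therefore

$$
S(q')\ge\frac{\tau}{2\tau-\Lambda}\ge\frac12+\frac{\Lambda}{4\tau}.\qquad∎
$$

**Proof of Lemma 2.4.** We use a kernel of Jackson type. For odd $N$, the function $\kappa_N(u)=\sin(N\arcsin u)/(Nu)$ is an even polynomial of degree $N-1$. It satisfies

$$
\kappa_N(0)=1,\qquad|\kappa_N(u)|\le1\wedge\frac1{N|u|}\ \ (|u|\le1),\qquad\kappa_N(u)\ge\frac12\ \ \Big(|u|\le\frac1N\Big).\tag{7}
$$

The last inequality follows from $Nu\le N\arcsin u\le\pi/2$ for $0\le u\le1/N$.

Let $N$ be the least odd integer with $N\ge8Z/\sigma$, and put $\tau=2Z/N\le\sigma/4$. Let $\varphi$ be the probability density on $[-2Z,2Z]$ proportional to $\kappa_N(u/(2Z))^{2r}$. By (7), the normalizing integral is at least $2\tau4^{-r}$. For $y\ge\sigma$, the mass outside $[-y,y]$ is therefore at most $4^r(\tau/y)^{2r-1}\le(\sigma/y)^r$. For $y<\sigma$, the bound $(\sigma/y)^r$ is trivial.

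On $[-Z,Z]$, the function $z\mapsto\int_{z-b}^{z+b}\varphi(u)\,du$ is an even polynomial of degree at most $2r(N-1)$. Write it as $H(z^2)$. The tail bound with $y=|z-b|$ proves the claim. ∎

**Proof of Lemma 2.5.** Put $r=2+\lceil\log(1/\varepsilon)\rceil$ and $m=\lceil r/\eta\rceil$. It suffices to achieve degree $O(\sqrt{dm})$, where all implied constants are absolute. If $m>d$, represent $a\wedge\lambda(D)$ and $a\vee\lambda(D)$ exactly in degree $d$. So let $m\le d$, and put $Z=2\sqrt{d/m}\ge2$.

*Step 1: one variable.* Fix $\alpha\in[0,1]$. Let $b\le1.2$ be the midpoint of $[\sqrt\alpha,\sqrt{\alpha+\eta}\,]$. The half-length of this interval is at least $y:=\eta/5$. Take $H$ from Lemma 2.4 with $\sigma=y/4$. Substituting $t=z^2$ and using $r\ge3$ gives

$$
\int_0^\alpha(1-H)+\int_{\alpha+\eta}^{Z^2}H\ \le\ 2\int_y^\infty4^{-r}\Big(\frac yu\Big)^3\,2(b+u)\,du\ \le\ 4^{-r}\eta\ \le\ \frac{\eta\varepsilon}2 .
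$$

Put $U_\alpha(t)=\int_0^tH$ and $V_\alpha(t)=\int_t^{Z^2}H$. On $[0,Z^2]$, both take values in $[0,2]$. Up to an error of $\eta\varepsilon/2$,

- $U_\alpha(t)$ lies between $\alpha\wedge t$ and $(\alpha+\eta)\wedge t$;
- $V_\alpha(t)$ lies between $(\alpha-t)^+$ and $(\alpha+\eta-t)^+$.

Their degrees are $O(rZ/\eta)=O(\sqrt{dm})$.

*Step 2: large and small weights.* Put

$$
J=\{j:\lambda_j>1/m\},\qquad \ell=|D\cap J|,\qquad h=\lambda(D\cap J),\qquad t=\lambda(D\setminus J).
$$

Then $t\le d/m\le Z^2$. Define

$$
\Phi_P(D)=1\{h<a\}\big(h-a+U_{a-h}(t)\big),\qquad\Phi_Q(D)=1\{h<a\}\,V_{a-h}(t).
$$

The functions $a+\Phi_P(D)$ and $\lambda(D)+\Phi_Q(D)$ satisfy the respective lines of (3) with error $\eta\varepsilon/2$. This follows from Step 1 if $h<a$, and is immediate if $h\ge a$.

Let $\Phi$ be either $\Phi_P$ or $\Phi_Q$. Then $|\Phi|\le2$, and $\Phi=0$ whenever $\ell\ge m$. For fixed $D\cap J$, it is a polynomial in $t$ of degree $O(\sqrt{dm})$. It remains to approximate $\Phi$ within $\eta\varepsilon/2$ by a polynomial in $D$ of degree $O(\sqrt{dm})$.

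*Step 3: interpolation and damping, as in [10].* By Möbius inversion,

$$
\Phi(D)=\sum_{I\subseteq J}\Phi_I(t)\,1\{I\subseteq D\},
$$

where each $\Phi_I$ is a polynomial of degree $O(\sqrt{dm})$ with $|\Phi_I|\le2\cdot2^{|I|}$ on $[0,Z^2]$. Let $\widetilde\Phi$ be the sum of the terms with $|I|\le4m$, and write $z=\sqrt{\ell/m}$. For $\ell\le4m$ we have $\widetilde\Phi=\Phi$. For $\ell>4m$,

$$
|\widetilde\Phi|\le2\cdot2^{4m}\sum_{i\le4m}\binom\ell i\le2\cdot2^{4m}\Big(\frac{e\ell}{4m}\Big)^{4m}\le2\,(2z^2)^{4m}.
$$

Take $\widetilde H$ from Lemma 2.4 with $b=3/2$, $\sigma=1/16$, and exponent $8m$. Its degree is $O(mZ)=O(\sqrt{dm})$. Compare $\widetilde\Phi(D)\widetilde H(\ell/m)$ with $\Phi(D)$.

- If $\ell<m$, they differ by at most $2\cdot8^{-8m}$.
- If $m\le\ell\le4m$, both vanish.
- If $\ell>4m$, then $z-3/2\ge z/4$. They differ by at most $2(2z^2)^{4m}(4z)^{-8m}=2\cdot8^{-4m}$.

Finally, $2\cdot8^{-4m}\le e^{-2m}/2\le\eta\varepsilon/2$, since $m\ge1/\eta$ and $m\ge\log(1/\varepsilon)$. The product has degree $4m+O(\sqrt{dm})=O(\sqrt{dm})$. ∎

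**Proof of Lemma 2.6.** We may assume $G\le K$, since otherwise $\Delta^Gf=0$. Fix $0\le i<G$ and put $N=d-i$. Define

$$
\mathcal Ap(t)=t(N-t+i+1)\,\Delta p(t-1)-(t+i+1)(N-t)\,\Delta p(t).
$$

Then

$$
\omega_i(t)\,\mathcal Ap(t)=\omega_{i+1}(t-1)\Delta p(t-1)-\omega_{i+1}(t)\Delta p(t),
$$

and $\omega_{i+1}(-1)=\omega_{i+1}(N)=0$. Summation by parts gives

$$
\sum_{t=0}^N\omega_i\,\tilde p\,\mathcal Ap=\sum_{t=0}^{N-1}\omega_{i+1}\,\Delta\tilde p\,\Delta p .
$$

Also $\mathcal At^j=j(j+2i+1)t^j$ plus terms of lower degree. So $\mathcal A$ acts on the polynomials of degree at most $K-i\le N$, is self-adjoint for the weight $\omega_i$, and has eigenvalues at most $(K-i)(K+i+1)\le(K+1)^2$. For these polynomials,

$$
\sum_{t=0}^{N-1}\omega_{i+1}(\Delta p)^2\le(K+1)^2\sum_{t=0}^N\omega_i\,p^2 .
$$

Apply this to $p=\Delta^if$ for $i=0,\dots,G-1$. ∎

**Proof of Lemma 2.7.** By the Hahn–Banach theorem, it suffices to show that

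$$
|p(m)|\le\max_{t\in\{0,\dots,d\}\setminus\{m\}}\frac{|p(t)|}{W(t)}
$$

for all $p$ of degree at most $k$. Indeed, the functional $p\mapsto-p(m)$ can then be represented by coefficients $\psi(t)$, $t\ne m$, with $\sum_{t\ne m}W(t)|\psi(t)|\le1$.

Suppose the inequality fails. After scaling, $p(m)=1$ and $|p(t)|\le W(t)$ for $t\ne m$. We take $g_0\ge32$, so that $d\ge3200$.

*Step 1: localization.* Put $\nu=\sqrt{md/8}\ge k\vee20$. Let $N$ be the largest odd integer not exceeding $\nu/20$, so that $N\ge\nu/60$. With $\phi(z)=\kappa_N(z/(2\sqrt d))^4$, define

$$
F(t)=\frac{\phi(\sqrt t-\sqrt m)+\phi(\sqrt t+\sqrt m)}{1+\phi(2\sqrt m)} .
$$

The numerator is even in $\sqrt t$, so $F$ is a polynomial of degree at most $2(N-1)$. We have $F(m)=1$ and $0\le F\le2$ on $[0,d]$.

For integers $t\ne m$ in $[0,d]$, we have $\sqrt t+\sqrt m\le3\sqrt{m|t-m|}$. Hence $|\sqrt t\pm\sqrt m|\ge\sqrt{|t-m|}/(3\sqrt m)$, and (7) yields

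$$
F(t)\le2\Big(\frac{6\sqrt{md}}N\Big)^4|t-m|^{-2}\le2\,(360\sqrt8)^4\,|t-m|^{-2}.
$$

Thus $f=pF$ satisfies $f(m)=1$ and $\sum_{t=0}^df(t)^2\le B^2$, with $B$ absolute. Its degree is at most $K=k+2(N-1)$, and $K+1\le1.1\,\nu\le d$.

*Step 2: high differences are small.* Let $G=8g$ and $m\le t<m+g$. Since $m\le d/2+1$ and $g\le d/100$,

$$
\omega_G(t)\ge\big(m(d-m-9g)\big)^G\ge(0.4\,md)^G=(3.2\,\nu^2)^G .
$$

As $1.21/3.2<(5/8)^2$, Lemma 2.6 gives $|\Delta^Gf(t)|\le B\,(5/8)^{8g}$.

*Step 3: extrapolation.* Let $A(z)=\sum_{i<g}\binom{G+i-1}{i}z^i$, the truncated power series of $(1-z)^{-G}$. Its coefficients sum to at most $\binom{9g}g\le25^g$. Consequently

$$
1=A(z)(1-z)^G+\sum_{i=g}^{9g-1}r_iz^i,\qquad\sum_i|r_i|\le25^g2^{8g}=6400^g .
$$

Substitute the forward shift for $z$, apply the identity to $f$, and evaluate at $m$. For $g\le i<9g$ we have $|f(m+i)|\le2W(m+i)\le18g\,e^{-10g}$. Therefore

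$$
1=f(m)\le B\big(25\,(5/8)^8\big)^g+18g\,\big(6400\,e^{-10}\big)^g\le B\,(0.6)^g+18g\,(0.3)^g .
$$

This is false for all $g\ge g_0$ if the absolute constant $g_0$ is large enough. ∎

## 4. The remaining proofs

**Proof of Theorem 1.1.** A. The inequality is Lemma 2.2 with $k=1$. For equality, put $o=(1-s)/s$ and $\lambda=(1,\dots,1)$.

If $s\ge\frac12$, take $q(1,\cdot)=d\,\upsilon_{d-1}$ and $q(0,\cdot)=d(d-1+o)\upsilon_1$. Each 2×2 table has $(q_{11},q_{10},q_{01})=(1,d-1,d-1+o)$, so $S_{\rm pair}=s$ by (1). For $b<d-1+o$,

$$
\Gamma_q(1,b,\lambda)=d(d-1+o)-d\,\big(b\vee(d-1)\big)>0 .
$$

Hence $S(q)\le1/(d+o)=s/(1+(d-1)s)$.

If $s<\frac12$, take $q(1,\cdot)=\upsilon_0$ and $q(0,\cdot)=d\,o\,\upsilon_1$. The tables are $(1,0,o)$, so $S_{\rm pair}=s$. Here $\Gamma_q(1,b,\lambda)=do-b$, so $S(q)\le1/(1+do)=s/(1+(d-1)(1-s))$.

B. Rearrange $q(0,\cdot)$ so that the events $\{j\in D\}$ are nested and keep their masses. This gives a law $q'\sim_1q$. Let $\rho$ be $q'$ with the mass at $(0,\emptyset)$ removed. Then $\rho\in R(q')$, so

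$$
S_1(q)\ \ge\ \frac{q(x_0=1)}{q(x_0=1)+\max_jq(x_0=0,\,x_j=1)} .
$$

The right side is either at least $\frac12$ or, by the last case of (1), equal to some $S(q^{\{j\}})$. This proves the inequality.

For sharpness, let $s\in(\frac12,1)$, $o=(1-s)/s$ and $0<\varepsilon<o$. Give mass $1$ to each value of $x_0$. Let comparator 1 have $(q_{11},q_{10},q_{01})=(\varepsilon,\,1-\varepsilon,\,1-\varepsilon+\varepsilon^2)$, and let all others have $(1,0,o)$. The pairwise bounds are $1/(1+\varepsilon)$ and $s$, so $S_{\rm pair}=s$.

For any $q'$ with these tables and any $\rho\in R(q')$, inequality (4) gives $\rho_0\ge\rho_1-\varepsilon$ and $\rho_0\ge o$. So $\rho_1/\rho_0\le1+\varepsilon/o$, and $S_1\to\frac12$ as $\varepsilon\to0$. ∎

**Proof of Theorem 1.2.** If $q'\sim_kq$ and $|J|=k$, then $S(q')\le S(q^J)$. So Lemma 2.2 applies with $s=S_k(q)$, and its denominator is at most $d-k+1$.

For sharpness, let $\eta>0$ and

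$$
q(1,\cdot)=\sum_{t=d-k}^d\upsilon_t,\qquad q(0,\cdot)=\Big(\eta+\sum_{t=d-k}^dt\Big)\upsilon_1 .
$$

With $\lambda=(1,\dots,1)$, we get $\Gamma_q(1,d-k,\lambda)=\eta>0$. Hence $S(q)<1/(d-k+1)$.

Let $\ell_t$ be the Lagrange basis polynomials for the $k+1$ nodes $d-k,\dots,d$. Put $q'(0,\cdot)=q(0,\cdot)$ and

$$
q'(1,\cdot)=q(1,\cdot)+\varepsilon\Big(\upsilon_0-\sum_{t=d-k}^d\ell_t(0)\upsilon_t\Big).
$$

For a small $\varepsilon>0$ not depending on $\eta$, this measure is nonnegative. The added coefficients are $k$-annihilating, so $q'\sim_kq$. The measure with $\rho(1,\cdot)=\varepsilon\upsilon_0$ and $\rho(0,\cdot)=\eta\upsilon_1$ satisfies (2) for $q'$ with equality. Thus $S_k(q)\ge\varepsilon/(\varepsilon+\eta)$, which tends to $1$ as $\eta\to0$. ∎

**Proof of Theorem 1.3.** A. Let $v(q)\ge w$ and $q'\sim_kq$. Put

$$
s=S(q),\qquad\varepsilon=w/4,\qquad\eta=C_0^2\,d\log(1/\varepsilon)/k^2 .
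$$

Since $\log(1/\varepsilon)\le2\log(1/w)$ and $L\le1$, it suffices to prove $S(q')\le s+2\eta$. We may assume $s+2\eta<1$, and then $\eta<\frac12$.

By Lemma 2.1 C, some $\lambda$ satisfies $\Gamma_q(s+\eta,1-s-\eta,\lambda)\ge\eta w$. From Lemma 2.5 take $P$ for $a=s+\eta$ and $Q$ for $a=1-s-2\eta$. Both have degree at most $k$, so

$$
\begin{aligned}
\Gamma_{q'}(s+2\eta,1-s-2\eta,\lambda)
&\ge\sum_Dq'(0,D)P(D)-\sum_Dq'(1,D)Q(D)-\eta\varepsilon\\
&=\sum_Dq(0,D)P(D)-\sum_Dq(1,D)Q(D)-\eta\varepsilon\\
&\ge\Gamma_q(s+\eta,1-s-\eta,\lambda)-2\eta\varepsilon\ \ge\ \eta w/2\ >\ 0 .
\end{aligned}
$$

Lemma 2.1 B gives $S(q')<s+2\eta$.

B. First let $d\ge100g_0$, and put

$$
g=\Big(g_0\vee\Big\lfloor\frac{\log(1/w)}{10}\Big\rfloor\Big)\wedge\Big\lfloor\frac d{100}\Big\rfloor,\qquad\theta=\frac{e^{-10g}}4 .
$$

Then $\theta\ge e^{-10g_0}w/4$ and $g\ge(\log(1/w)\wedge d)/200$. Take $m$ and $\psi$ from Lemma 2.7, and let $M=m+g\le d$.

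We have $1\vee(t/M)\le1+|t-m|\le e^{10g}W(t)$ and $\psi^-(m)=0$. So $\theta\psi$ meets the first condition of Lemma 2.3. For $t<M$, we have $M-t\le gW(t)/8$ and $W(t)\ge8$. Hence

$$
\sum_t\psi(t)\Big(1-\frac tM\Big)^+\ge\frac{7g}{8M},\qquad\sum_{t<M}\psi^+(t)\le\frac98 .
$$

Lemma 2.3, applied to $\theta\psi$, gives a law of the required kind with

$$
S_k(q)-S(q)\ \ge\ \frac7{32}\cdot\frac{\theta}{w+9\theta/8}\cdot\frac g{m+g}.
$$

The middle factor is bounded below by a positive absolute constant. Since $m\le1\vee(16k^2/d)$ and $k\le d$, the last factor is at least

$$
\frac12\Big(1\wedge\frac gm\Big)\ \ge\ \frac12\Big(1\wedge\frac{gd}{16k^2}\Big)\ \ge\ \frac1{6400}\Big(1\wedge\frac{d\log(1/w)}{k^2}\Big).
$$

Only finitely many pairs $(d,k)$ have $d<100g_0$. For each of them, apply Lemma 2.3 with $M=1$, with $\frac14$ in place of $w$, and with $\psi(t)$ a small positive multiple of $(-1)^t\binom{k+1}t$. This gives a positive gap at a law that is admitted for all $w\le\frac14$. Decreasing $c$ covers these pairs. ∎

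**Proof of Theorem 1.4.** A. Let $N$ be the total number of cells in the tables of order $k$, and put $\gamma_n=n^{-1/4}\sqrt{N/(1-\beta)}$. Let $\overline S_n$ be the maximum of $S(q')$ over all $q'$ whose tables are within $\gamma_n$ of $T_n/n$ in every cell.

By Chebyshev's inequality, the true tables meet this condition with probability at least $1-(1-\beta)/(4\sqrt n)$. On that event $\overline S_n\ge S_k(q)$, which proves validity. On the same event, all the $q'$ considered have tables within $2\gamma_n$ of those of $q$. By compactness and upper semicontinuity, the maximum of $S$ over such laws tends to $S_k(q)$.

B. There is a law $q'\sim_kq$ with full support and $S(q')>t$. If $S(q)=1$, take $q'=q$. Otherwise a maximizer for $S_k(q)$ also has $S<1$, because it has the same $\delta_j$. Mix it with a little of $q$ and use Lemma 2.1 D. Some parameter yields $q'$ and has sensitivity $S(q')$, so $P_{q'}(\overline S_n>t)\ge\beta$.

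We use the lattice local limit theorem [1, Section 22]. Let $Y_1,Y_2,\dots$ be i.i.d. integer vectors with finite support, and let the differences of support points generate a lattice of rank $r$. Then

$$
n^{r/2}P\Big(\sum_{i\le n}Y_i=\tau\Big)-\varphi\Big(\frac{\tau-nEY_1}{\sqrt n}\Big)\longrightarrow0
$$

uniformly over the lattice coset containing the sum. Here $\varphi$ is a positive multiple of a nondegenerate Gaussian density on the span of the lattice.

Under both $q$ and $q'$, the statistic $T_n$ is such a sum, and its summands have the same support and the same mean. By Chebyshev's inequality, choose $R$ with $P_{q'}(|T_n-ET_n|>R\sqrt n)\le\beta/2$ for all $n$. The local limit theorem gives $c_R>0$ such that, for large $n$,

$$
P_q(T_n=\tau)\ge c_R\,P_{q'}(T_n=\tau)\qquad\text{whenever }|\tau-ET_n|\le R\sqrt n .
$$

Hence $P_q(\overline S_n>t)\ge c_R\beta/2$ for large $n$.

C. Choose $q'\sim_kq$ with $S(q')=S_k(q)$, and a parameter yielding $q'$ with this sensitivity. The data have the same law under $q$ and $q'$. Validity at that parameter is the claim. ∎
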